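\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\dem}{\par\noindent{\bf Proof:}\par}
\newcommand{\demof}[1]{\par\noindent{\bf Proof of #1:}\par}
\newcommand{\fin}{\hfill $\square$\par\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]

\begin{document}

\title{Universality in the location of a service facility and several rapid transit lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one service facility and one rapid transit line in the rectilinear plane,
an optimal solution can be found in an explicit finite set of candidates. We
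show that with several lines of given lengths the optimal solutions are
algebraically arbitrary, when the number of lines and their speed are part of
the instance. If the lines are accessed only at their endpoints, two different
lengths suffice for the optimal cost, as a function of the position of the
facility in a square, to equal any prescribed rational polynomial up to a
constant. Hence every point with real algebraic coordinates is the only optimal
location for some rational instance. If each line has four equally spaced
stations, the sets of optimal locations are exactly the nonempty compact
semialgebraic sets defined over $\Q$, and the problem is $\exists\R$-complete.
\end{abstract}

\section{Introduction}

Espejo and Rodr\'{\i}guez-Ch\'{\i}a \cite{ERCH11} asked where a service
facility and a rapid transit line of given length should be built in order to
minimize the total travel time of $M$ demand points in the rectilinear plane.
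D\'{\i}az-B\'a\~nez et al.\ \cite{DB11} corrected their description of the
optimal solutions and gave an $O(M^3)$ algorithm. The note \cite{Note} refined
the description: either an endpoint of the line is a vertex of the grid spanned
by the demand points, or the endpoints lie on two grid lines and the slope is a
quotient of signed sums of weights. It follows from these works that, for
rational data, one square root is enough to write down an optimal solution.

A discretization is also available when a whole network of transit lines is
given in advance and only the facilities have to be located \cite{CR97}. Later
exact results on locating the line itself, such as \cite{DB12,CN26}, again
concern a single line. It is therefore natural to ask for an explicit set of
candidates when the facility is located together with several lines. In this
paper we prove that such a description would have to include the real solutions
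of all polynomial equations.

Let $a_1,\ldots,a_M\in\R^2$ be the demand points and
$\omega_1,\ldots,\omega_M>0$ their weights. We are given a speed $k\ge1$ and
lengths $\ell_1,\ldots,\ell_p>0$. A \emph{solution} consists of a facility
$x\in\R^2$ and a family $\mathcal L$ of $p$ segments, the \emph{lines}, of
Euclidean lengths $\ell_1,\ldots,\ell_p$. Lines may cross or overlap. Each line
has $q\ge2$ equally spaced \emph{stations}, two of which are its endpoints. A
\emph{route} from $a_i$ to $x$ is a sequence of walks and rides whose
intermediate points are stations. Walking from $z$ to $z'$ takes time
$\|z-z'\|_1$, and riding between two stations $z,z'$ of the same line takes
time $\|z-z'\|_2/k$. Let $d_{\mathcal L}(a_i,x)$ be the time of a quickest
route. The problem is
\begin{equation}\label{model}
\min_{x,\,\mathcal L}\ f(x,\mathcal L)=\sum_{i=1}^M\omega_i\,d_{\mathcal L}(a_i,x).
\end{equation}
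For $q=2$ the lines are those of \cite{ERCH11,Note}, and $p=1$ gives the
problem studied there. An instance is \emph{rational} if all its data are
rational. We write
$$\varphi(x)=\min_{\mathcal L}f(x,\mathcal L),\qquad
X^*=\{x\in\R^2:\varphi(x)=\min\varphi\}.$$

These minima exist. Indeed, going from $z$ to $z'$ takes time at least
$\|z-z'\|_2/k$, so a bound on $f$ confines $x$ and every line in use to a
bounded region. Unused lines can be moved into that region, and $f$ is
continuous. The same argument shows that $X^*$ is nonempty and compact.

We consider two cases. For $q=2$ we show that $\varphi$ can be any rational
polynomial on a square, up to a constant (Theorem \ref{t1}). For $q=4$ we
determine all possible sets $X^*$ and prove that the decision problem is
$\exists\R$-complete (Theorem \ref{t2}). Recall that $\exists\R\supseteq
\mathrm{NP}$ is the class of problems reducible in polynomial time to deciding
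existential sentences over the reals. In both theorems the number of lines and
the speed grow with the object to be represented.

Bajaj \cite{Ba88} proved that the Euclidean Weber problem is not solvable by
radicals. There the square roots are in the objective function, whereas here
$f$ is piecewise linear in the positions of the facility and the stations. The
results closest to ours come from the theory of linkages. Linkages can trace
arcs of arbitrary algebraic curves \cite{Ke76,KM02} and compact semialgebraic
sets \cite{Ki99}, and their realizability is $\exists\R$-complete \cite{Sc13}.
We borrow three known ideas. Our inversor is one half of the classical
Peaucellier cell. Squares are obtained from inversions, as in \cite{KM02,AAM22}.
Variables are scaled down so that a solution is approximately known in advance,
as in \cite{AMS20}.

These constructions do not apply when $q=2$. They depend on cycles of rods,
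whereas the quickest routes to one facility form a tree. The main step of this
paper is a universality theorem for linkages whose graph is a tree. In it, the
polynomial appears as the potential energy of constant forces, and the demand
points supply those forces.

\section{Optimal solutions}

\begin{theorem}\label{t1}
Let $q=2$, let $D\ge1$ be an integer and let $Q$ be a closed axis-parallel
square with rational vertices. There are a rational $\ell>0$, an integer speed
$k$, lengths $\ell_1,\ldots,\ell_p\in\{\ell,2\ell\}$ with $p=O(D^3)$, and at
most $4(p+1)$ rational demand points with the following property. For every
$F\in\Q[x_1,x_2]$ of degree at most $D$ there are positive rational weights and
a constant $C$ such that
$$\varphi(x)=C+F(x)\quad\mbox{for }x\in Q,\qquad
\varphi(x)>\min_Q\varphi\quad\mbox{for }x\notin Q.$$
\end{theorem}

\begin{corollary}\label{c1}
Each of the following sets is $X^*$ for a rational instance with $q=2$ and at
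most two different lengths:
\begin{itemize}
\item[i)] any nonempty compact subset of $\R^2$ defined by polynomial equations
with rational coefficients;
\item[ii)] any single point with real algebraic coordinates.
\end{itemize}
\end{corollary}
\dem
For i), let $Q$ contain the set and let $F$ be the sum of the squares of the
polynomials. For ii), let $F=m_1(x_1)^2+m_2(x_2)^2$, where $m_1,m_2$ are the
minimal polynomials of the coordinates, and let $Q$ contain the point and no
other zero of $F$.\fin

A set is \emph{semialgebraic over $\Q$} if it is defined by a Boolean
combination of polynomial inequalities with rational coefficients.

\begin{theorem}\label{t2}
Let $q=4$, and let the number of lines, their lengths and the speed be part of
the instance.
\begin{itemize}
\item[i)] A subset of $\R^2$ is $X^*$ for some rational instance if and only if
it is nonempty, compact and semialgebraic over $\Q$.
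\item[ii)] Given a rational instance and a rational number $K$, written in
binary, it is $\exists\R$-complete to decide whether the optimal value of
Problem \eqref{model} is at most $K$.
\end{itemize}
\end{theorem}

\begin{remark}
{\rm The candidates of \cite{DB11,Note} are obtained from the data by
arithmetic operations and square roots. By Corollary \ref{c1} ii), no rule of
this kind works for an arbitrary number of lines, even if it may repeatedly
extract any radicals and solve any equations of degree at most a fixed $b$.
Indeed, such a rule never produces a root of a polynomial of degree
$n>\max\{4,b\}$ with Galois group $S_n$. By Theorem \ref{t2} ii), the decision
problem for $q=4$ is not in NP unless $\mathrm{NP}=\exists\R$.}
\end{remark}

\begin{remark}
{\rm We do not know whether the theorems hold for a fixed speed or for lines of
a single length. We also leave open whether the problem is $\exists\R$-hard for
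$q\le3$. In that case the quickest routes can be chosen so that each line is
left at only one station, and the cycles used to prove Theorem \ref{t2} are not
available.}
\end{remark}

Both proofs have two parts. We first construct a linkage, and then we choose
demand points that force the lines to take the place of its rods. Subsection
\ref{sub1} deals with $q=2$ and Subsection \ref{sub2} with $q=4$. Throughout, a
\emph{box} is a product of two closed bounded intervals with rational
endpoints, possibly reduced to a segment or a point. Diameters are measured
with $\|\cdot\|_1$.

\subsection{Case $q=2$.}\label{sub1}

\begin{definition}
A \emph{mechanism} is a finite tree with a root $r$, in which every node $v$
has a reference position $z_v^0\in\R^2$ and a \emph{guide} $G_v\ni z_v^0$. A
guide is the whole plane, an axis-parallel line through a rational point, or a
rational point. Each edge $uv$, called a \emph{rod}, has length
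$\|z_u^0-z_v^0\|_2\in\{1,2\}$. A \emph{configuration} is a family of points
$z_v\in G_v$ that preserves the lengths of the rods.
\end{definition}

For an arbitrary family $z=(z_v)$ of points of the plane, let $\Psi(z)$ be the
vector formed by the two coordinates of $z_r$, those coordinates of the other
nodes that their guides prescribe, and the numbers $\|z_u-z_v\|_2$ for all rods
$uv$. The mechanism is \emph{regular} if the Jacobian matrix of $\Psi$ at $z^0$
is square and nonsingular. In that case every $x\in G_r$ near $z^0_r$ determines
a unique configuration $z(x)$ near $z^0$ with $z_r(x)=x$. An \emph{energy} of a
regular mechanism is a function
$$E(x)=c_0+\sum_v\langle c_v,z_v(x)\rangle,\qquad c_0\in\Q,\ c_v\in\Q^2,$$
considered near $z^0_r$. The energies form a vector space over $\Q$. The
mechanism is \emph{separated} if $\|z^0_u-z^0_v\|_2\notin\{0,1,2\}$ for any two
distinct nonadjacent nodes.

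A node whose guide is a line is a \emph{slider}. A \emph{reading} of a slider
is its variable coordinate plus a rational constant. We will attach three kinds
of pieces to a slider $T$ with reading $t$. Let $O$ be the point of its guide
where $t=0$, which is a rational point. The conditions on $t$ below refer to
the reference position.

\begin{itemize}
\item \emph{Connector.} Choose unit vectors $v,v'\in\Q^2$ that are not
perpendicular to the guide. Attach a path of two rods to new sliders at $T+v$
and $T+v+v'$, whose guides are parallel to that of $T$. The three sliders move
by the same translation, so $t$ is also a reading of the last one.

\item \emph{Inversor}, for $1<|t|<3$ and $|t|\notin\{3/2,2\}$. Add a node fixed
at $O$, and a node $P$ whose guide is the plane. Join $P$ to $O$ by a rod of
length 1 and to $T$ by a rod of length 2. Join $P$ by another rod of length 2
to a new slider $T'\ne T$ on the guide of $T$. If the projection of $P$ on that
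guide has reading $c$, the readings of $T$ and $T'$ are the two roots of
$s^2-2cs-3$. Hence $T'$ has reading $-3/t$.

\item \emph{Ladder}, for $0<|t|<2$. Join $T$ by a rod of length 2 to a new
slider on the perpendicular guide through $O$, with reading $\sqrt{4-t^2}$.
\end{itemize}

Attaching a piece to a regular mechanism gives a regular mechanism. Indeed, the
graph remains a tree and the new Jacobian matrix is block triangular. Each new
slider is determined by its guide and by a rod that is not perpendicular to it,
the node $O$ by its guide, and $P$ by the nonparallel rods $PO$ and $PT$. From
now on, \emph{every inversor and every ladder is attached through a connector of
its own}.

\begin{lemma}\label{l1}
Let $m$ be a power of 2 and let $t$ be a reading of a slider of a regular
mechanism. By attaching $O(m^2)$ pieces we can make every polynomial in $\Q[t]$
of degree at most $m$ an energy.
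\end{lemma}
\dem
For $m=1$ nothing has to be attached. We pass from $m$ to $2m$.

Suppose first that the reference value of $t$ lies in
$J=(3/2,\sqrt{12/5}\,)$. An inversor gives the reading $X=-3/t$, with
$15/4<X^2<4$. A ladder then gives $Y=\sqrt{4-X^2}\in(0,1/2)$. Both $Y+2$ and
$Y-2$ are readings to which an inversor can be attached, and we obtain
$$Z_+=\frac{-3}{Y+2},\qquad Z_-=\frac{-3}{Y-2}.$$
Apply the induction hypothesis to $Z_+$ and to $Z_-$. Since $t^2=9/(4-Y^2)$, a
rational polynomial of degree at most $m$ in $t^2$ is a rational function of
$Y$ that is bounded at infinity and whose only possible poles are $\pm2$, of
order at most $m$. By partial fractions it equals $A_+(Z_+)+A_-(Z_-)$ for
rational polynomials $A_\pm$ of degree at most $m$. Thus it is an energy.

In general, choose two different rationals $c,c'$ such that the reference
values of $t-c$ and $t-c'$ lie in $J$, and carry out the construction for both
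readings. The polynomials of degree at most $m$ in $(t-c)^2$ and those in
$(t-c')^2$ form two spaces of dimension $m+1$. A polynomial in both is
invariant under two different reflections, so it is periodic and hence
constant. The sum of the two spaces therefore has dimension $2m+1$, and
consists of all polynomials of degree at most $2m$.

The number of pieces satisfies $N(2m)=4N(m)+O(1)$, so $N(m)=O(m^2)$.\fin

Next we pass to two variables. For $n\ge0$ define
\begin{align*}
P_n(x_1,x_2)&=\tfrac12\Big(x_1+\sqrt{4-x_2^2}\Big)^n
+\tfrac12\Big(x_1-\sqrt{4-x_2^2}\Big)^n\\
&=\sum_j\binom n{2j}x_1^{n-2j}(4-x_2^2)^j.
\end{align*}

\begin{lemma}\label{l2}
Let $B$ be a set of $2D+5$ rational numbers. The $\Q$-span $U$ of the
polynomials $P_n(x_1,x_2-b)$, with $n\le2D+4$ and $b\in B$, contains every
rational polynomial of degree at most $D$.
\end{lemma}
\dem
Each $P_n(x_1,x_2-b)$ has degree at most $2D+4$ in $b$. By Taylor's formula and
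the invertibility of the Vandermonde matrix, $U$ is the span of the derivatives
$\partial_2^jP_n$ with $j\ge0$ and $n\le 2D+4$. Since
$\partial_1P_n=nP_{n-1}$, the space $U$ is closed under $\partial_1$ and
$\partial_2$.

Fix $0\le d\le D$ and let $n=2d+4$. Expanding $(4-x_2^2)^j$ and using
$$4j\binom n{2j}=n(n-1)\binom{n-2}{2j-2}\frac2{2j-1}\qquad(j\ge1),$$
we obtain, with $\mathrm i^2=-1$,
$$P_n=\mathrm{Re}\,(x_1+\mathrm ix_2)^n
+n(n-1)\int_{-1}^1(x_1+\mathrm isx_2)^{n-2}\,ds
+(\mbox{terms of degree}\le n-4).$$
The first term is harmonic. Hence, for $0\le j\le d$, the polynomial
$\partial_1^{d-j}\partial_2^j(\partial_1^2+\partial_2^2)P_n\in U$ has degree at
most $d$, and its homogeneous part of degree $d$ is
$$\frac{n!}{d!}\int_{-1}^1(1-s^2)(\mathrm is)^j(x_1+\mathrm isx_2)^d\,ds.$$
The coefficient of $x_1^{d-h}x_2^h$ in this form is
$\frac{n!}{d!}\binom dh\mathrm i^{\,j+h}\int_{-1}^1(1-s^2)s^{j+h}ds$. Up to
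nonzero factors in its rows and columns, the matrix of these coefficients is
the Gram matrix of $1,s,\ldots,s^d$ for the weight $1-s^2$, which is
nonsingular. Thus the $d+1$ forms, whose coefficients are rational, are a basis
of the rational forms of degree $d$. The result follows by induction on
$d$.\fin

\begin{proposition}\label{p1}
For every $D\ge1$ there is a regular separated mechanism with $O(D^3)$ rods,
$G_r=\R^2$ and $z_r^0=0$, such that every rational polynomial in $(x_1,x_2)$ of
degree at most $D$ is an energy.
\end{proposition}
\dem
Take a set $B$ of $2D+5$ rationals in $(0,1/2)$. For each $b\in B$, join the
root by rods of length 2 to two sliders on the horizontal line of height $b$,
with readings
$$t_b^\pm=x_1\pm\sqrt{4-(x_2-b)^2}.$$
This \emph{star} is regular. Apply Lemma \ref{l1} to each of its sliders, where
$m$ is the least power of 2 with $m\ge2D+4$. The resulting mechanism has
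$O(D^3)$ rods, and $(t_b^+)^n+(t_b^-)^n=2P_n(x_1,x_2-b)$ is an energy for
$n\le2D+4$. Lemma \ref{l2} gives all the required energies.

It remains to choose the unit vectors of the connectors so that the mechanism
is separated. Changing one of them translates a subtree, with its guides, by a
rational vector, and leaves the space of energies unchanged. Delete the rods of
all connectors. The remaining components, which we call \emph{blocks}, are the
star, the inversors, the ladders and the middle nodes of the connectors.

Every block is separated. In the star, the distance between two sliders is in
$(0,1)$ or is greater than 3. In an inversor, the distances between nonadjacent
nodes are $|t|$, $3/|t|$ and $|t|+3/|t|$, and none of them is 0, 1 or 2. The
other blocks have no nonadjacent nodes.

If $u$ and $u'$ lie in different blocks, then
$z^0_u-z^0_{u'}=c\pm v_1\pm\cdots\pm v_h$. Here $v_1,\ldots,v_h$ are the unit
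vectors of the connector rods between $u$ and $u'$, and $c$ does not depend on
the choice of the unit vectors. The squared norm of this difference is an
analytic function on the torus of all real choices. It is constant only if
$h=1$ and $c=0$. When $h=1$, one of the two blocks is a single node, so $c=0$
means that $u$ and $u'$ are the ends of that rod. Hence, for nonadjacent
$u,u'$, the choices giving distance 0, 1 or 2 form a closed nowhere dense set.
So do the choices in which some unit vector is axis-parallel. Rational points
are dense in the torus, so some rational choice avoids these finitely many
sets.\fin

The next result turns a mechanism into an instance of Problem \eqref{model}.

\begin{proposition}\label{p2}
Consider a regular separated mechanism with $p\ge1$ rods, $G_r=\R^2$ and
$z^0_r=0$. Take $q=2$ and $p$ lines with the lengths of the rods. There are a
rational $\delta>0$, an integer $k\ge1$ and at most $4(p+1)$ rational demand
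points with the following property. For every energy $E$ there are positive
rational weights, a rational $\varepsilon>0$ and a constant $C$ such that
$\varphi=C+\varepsilon E$ on $B_r=[-\delta,\delta]^2$, and
$\varphi>\min_{B_r}\varphi$ outside $B_r$. The number $\delta$ can be taken
arbitrarily small.
\end{proposition}
\dem
\emph{1. The instance.} By the inverse function theorem there are $L>0$ and a
rational $\rho>0$ such that
\begin{equation}\label{lip}
\|z-z'\|_1\le L\,\|\Psi(z)-\Psi(z')\|_1
\end{equation}
whenever $\|z_v-z_v^0\|_1\le\rho$ and $\|z'_v-z_v^0\|_1\le\rho$ for all $v$. We
take $\rho$ so small that a distance $\|z^0_u-z^0_v\|_2$ within $2\rho$ of 0, 1
or 2 is equal to that number. Put
$$\eta=\frac{\rho}{100(p+1)^2},\qquad\beta=8(p+1)\eta,$$
and fix integers $k\ge2p/\eta$ and $W>2k\beta$.

For $v\ne r$, let $B_v\subseteq G_v$ be a box of diameter at most $\eta$ that is
a neighbourhood of $z^0_v$ in $G_v$. Choose $\delta\le\eta/(4W)$ so small that
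$z(x)$ is defined and $z_v(x)\in B_v$ for all $x\in B_r$ and all $v$. The demand
points are the corners of the boxes. Each box has four corners, indexed by
$\sigma\in\{-1,1\}^2$, where $\sigma_h=1$ indicates the upper end of
coordinate $h$. Coincident corners may be merged by adding their weights.

Let $E$ be given by vectors $c_v$, and choose a rational $\varepsilon>0$ with
$\varepsilon(L+1)\|c_v\|_\infty\le1$ for all $v$. The corner $\sigma$ of $B_v$
receives the weight
$$w_v-\varepsilon\langle\sigma,c_v\rangle/4,\qquad
\mbox{where }w_r=W\mbox{ and }w_v=1\mbox{ for }v\ne r.$$
These four weights are at least $w_v/2$ and add up to $4w_v$. Let $g_v(z)$ be
the weighted sum of the rectilinear distances from $z$ to the corners of $B_v$,
and let $\hat z$ be the point of $B_v$ nearest to $z$. Computing coordinate by
coordinate, we get for some constant $C_v$
\begin{equation}\label{gv}
g_v(z)=C_v+\varepsilon\langle c_v,\hat z\rangle+4w_v\|z-\hat z\|_1.
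\end{equation}

For $x\in B_r$, placing the lines on the rods of $z(x)$ gives a solution of
cost at most $4p(\eta+2p/k)+16W\delta\le\beta$.

\smallskip
\emph{2. Every solution of cost at most $\beta$ follows the tree.} In such a
solution each demand point has travel time at most $2\beta$. The corners of
$B_r$ have travel time at most $2\beta/W<1/k$, so they walk to $x$.

Consider the demand points, the stations and $x$, which are at most $6(p+1)$
points. Link two of them when their rectilinear distance is at most $2\beta$,
and call the connected components \emph{clusters}. The corners of $B_v$ lie in
one cluster, all of whose points are within $12(p+1)\beta+\eta\le\rho$ of
$z^0_v$. Different nodes therefore have different clusters, and $x$ lies in the
cluster of $r$.

No walk of a quickest route leaves a cluster. Hence the $p+1$ clusters of the
nodes lie in one component of the multigraph whose vertices are the clusters
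and whose edges are the lines. There are only $p$ edges, so this component is a
tree on exactly these clusters and contains all the lines. If a line joins the
clusters of $u$ and $v$, its length is within $2\rho$ of $\|z^0_u-z^0_v\|_2$,
and so it is equal to this distance. Since the mechanism is separated, $uv$ is
a rod. Thus the tree of lines is the tree of the mechanism.

\smallskip
\emph{3. The cost of such a solution.} For $v\ne r$, let $\pi(v)$ be the parent
of $v$ and $\ell_v$ the length of the rod between them. Let $e_v$ and $s_v$ be
the endpoints of the corresponding line in the clusters of $v$ and $\pi(v)$,
respectively, and put $e_r=x$. A quickest route can be chosen without repeated
stations, and then it follows the path of the tree. Consequently,
$$f=\sum_vg_v(e_v)+\sum_{v\ne r}W_v\big(\ell_v/k+\|s_v-e_{\pi(v)}\|_1\big),$$
where $W_v\ge4$ is the total weight in the subtree of $v$. Let $\hat e_v$ be
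the point of $B_v$ nearest to $e_v$, let $\hat x=\hat e_r$, and put
$$\mu=\sum_v\|e_v-\hat e_v\|_1+\sum_{v\ne r}\|s_v-e_{\pi(v)}\|_1.$$
By \eqref{gv} there is a constant $C$, independent of the solution, such that
\begin{equation}\label{cost}
f\ge C+\varepsilon\Big(c_0+\sum_v\langle c_v,\hat e_v\rangle\Big)+4\mu,
\end{equation}
with equality when $\mu=0$.

We have $\hat e_v\in G_v$ and
$\big|\,\|e_v-e_{\pi(v)}\|_2-\ell_v\big|\le\|s_v-e_{\pi(v)}\|_1$. Therefore
$\|\Psi(e)-\Psi(z(\hat x))\|_1\le\mu$, and \eqref{lip} gives
$\|\hat e-z(\hat x)\|_1\le(L+1)\mu$. From \eqref{cost} and the choice of
$\varepsilon$ we obtain
\begin{equation}\label{final}
f\ge C+\varepsilon E(\hat x)+3\mu.
\end{equation}

For $x\in B_r$, the solution given by $z(x)$ has $\mu=0$ and cost
$C+\varepsilon E(x)\le\beta$. By \eqref{final}, no solution with facility $x$
is cheaper. For $x\notin B_r$, a solution with facility $x$ either costs more
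than $\beta$ or satisfies \eqref{final} with $\mu>0$. In both cases it costs
more than $\min_{B_r}\varphi$.\fin

\demof{Theorem \ref{t1}}
Apply Proposition \ref{p2} to the mechanism of Proposition \ref{p1}. Take
$\delta$ so small that each of the finitely many monomials of degree at most
$D$ agrees with an energy on all of $B_r$. Let $x\mapsto x^0+\ell x$, with
$\ell>0$, be the map that takes $B_r$ onto $Q$, and use the energy
$E(x)=F(x^0+\ell x)$. Applying this map to the instance multiplies all lengths
and travel times by $\ell$. Dividing the weights by $\varepsilon\ell$ gives the
result.\fin

\subsection{Case $q=4$.}\label{sub2}

With four stations, the passengers who board a line at its two inner stations
may travel in opposite directions. They tie both endpoints of the line to the
rest of the network, and so cycles of rods can be enforced. Theorem \ref{t2}
will follow from the next statement.

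\begin{proposition}\label{p3}
Let $g_1,\ldots,g_m\in\mathbb Z[\xi_1,\ldots,\xi_n]$, $n\ge2$, be nonzero
polynomials of degree at most 2, where $g_1=\xi_1^2+\cdots+\xi_n^2-r_0$ and
$r_0>0$. Let $V\subseteq\R^n$ be their common zero set. One can construct in
polynomial time a rational instance with $q=4$ and a rational number $K$ such
that $\varphi\ge K$ and
$$\{x:\varphi(x)=K\}=\{(\xi_1,\xi_2):\xi\in V\}.$$
\end{proposition}

We first express the equations by means of one small linkage. A \emph{fan}
consists of an apex with reference position $(0,12)$, joined by rods of lengths
$15,13,13,15$ to four feet on the horizontal axis with reference abscissae
$-9,-5,5,9$. Let the feet be displaced along the axis by
$y_1,\ldots,y_4\in[-1,1]$. The outer feet are symmetric about the abscissa of
the apex, and so are the inner feet. Together with Pythagoras' theorem and
$15^2-13^2=56$, this gives
\begin{equation}\label{fan}
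y_1+y_4=y_2+y_3,\qquad(4+y_2-y_1)(14+y_3-y_1)=56.
\end{equation}
Conversely, every sufficiently small solution of \eqref{fan} comes from a
position of the fan whose apex is displaced by $O(\max|y_i|)$.

A \emph{system of fans} is a list of fans in which the four feet of each fan
are labelled by four different variables. One variable $u_0$ is fixed at a
value $\delta>0$, and some other variables are fixed at 0. A \emph{state} is a
position of every fan in which all nodes are displaced by at most 1, feet with
the same label have the same displacement, and the fixed values are respected.
The system is \emph{connected} if the graph that joins fans with a common label
is connected.

\begin{lemma}\label{l3}
One can construct in polynomial time a connected system of fans, independent of
$\delta$, and an integer $\Gamma$ such that, for $0<\delta\le1/\Gamma$:
\begin{itemize}
\item[i)] in every state, the first apex is displaced by $\delta(\xi_1,\xi_2)$
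for some $\xi\in V$;
\item[ii)] every $\xi\in V$ arises in this way from a state in which all nodes
are displaced by at most $\Gamma\delta$.
\end{itemize}
\end{lemma}
\dem
We write a fan as the list of its labels. A dot stands for a new variable, and
0 for a new variable fixed at 0. By \eqref{fan}, the two fans $(o,y,z,\cdot)$
and $(y',o,\cdot,z)$, where $o$ and $z$ are new, impose
$$(4+y-o)(14+z-o)=56=(4+o-y')(14+z-o),$$
that is, $y+y'=2o$. This relation gives halving and negation. Used twice with
the same $o$, in the form $y+y'=2o=y''+0$, it gives addition. The fan
$(0,y,y',\cdot)$ imposes $y'=\iota(y)$, where $\iota(y)=56/(4+y)-14$. The map
$\iota$ is injective, $\iota(0)=0$, and
$$\iota(y)+\iota(-y)=2\,\iota(-y^2/4).$$
Hence we can obtain $y^2/4$, and then $yy'=(y+y')^2/4-(y-y')^2/4$.

Thus every addition, subtraction or multiplication is expressed by a bounded
number of fans, and its result is correct in every state. Conversely, if its
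arguments are smaller than a suitable absolute constant, these fans can be
positioned with all displacements at most a constant times the largest absolute
value of an argument.

Let the first fan be $(y_1,y_2,y_3,y_4)$, and take variables $u_0,\ldots,u_n$.
Consider the polynomials $u_0^2\,g_i(u_1/u_0,\ldots,u_n/u_0)$, $1\le i\le m$,
and
$$(-5+y_2-u_1)^2+(12+u_2)^2-169,\qquad(5+y_3-u_1)^2+(12+u_2)^2-169.$$
After expansion they have integer coefficients and no constant term. We compute
them by the above operations, obtaining integer multiples by doubling and
adding, and fix the results at 0. This takes polynomially many fans. The system
is connected because $g_1$ involves all the variables and the last two
polynomials involve $u_1$, $y_2$ and $y_3$.

In a state we have $\xi=(u_1,\ldots,u_n)/\delta\in V$. Moreover,
$(u_1,12+u_2)$ lies above the axis at distance 13 from both inner feet of the
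first fan, so it is the apex of that fan. This proves i). For ii), put
$u_i=\delta\xi_i$, so that $|u_i|\le r_0\delta$. Displace the first apex by
$(u_1,u_2)$ and carry out the operations in order. Each of them multiplies the
bound on the displacements by at most a constant, so a suitable $\Gamma$ has
polynomially many bits.\fin

We now assemble the fans into one linkage. For each variable, list the feet
that it labels and \emph{link} consecutive ones. The links make the set of fans
a connected multigraph without loops. Choose a spanning tree of it. Replace each
link of the tree by a path of two rods through one new node. Replace every
other link by a path of three rods through two new nodes, which we call
\emph{far}; the rod between them is a \emph{closing rod}.

Call the fans and the new nodes \emph{objects}, and number them $1,\ldots,N$.
The new rods define a graph on the objects. This graph is simple, has no
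triangles and has no edge between two fans. Put $R=10^4$ and $Y=R^{2N}$. Give
object $i$ the abscissa $X_i=R^i$, except that far nodes receive
$X_i=R^i\pm Y$, with opposite signs at the two ends of each closing rod. A new
node has reference position $(X_i,0)$, and a fan is translated by $(X_i,0)$. The
length of each new rod is the reference distance between its ends, so all
lengths are integers. Expansion in base $R$ shows that
\begin{equation}\label{indep}
\Big|\sum_i\lambda_iX_i\Big|\ge R\quad\mbox{for all }
\lambda\in\mathbb Z^N\mbox{ with }0<\|\lambda\|_1\le20.
\end{equation}
The new rods are horizontal. If their ends move slightly along the axis, they
force linked feet to have equal displacements.

The \emph{sites} of a rod $uv$ are the six points
$z^0_u+\frac i3(z^0_v-z^0_u)$, $-1\le i\le4$. They are \emph{inner} for $i=1,2$
and \emph{outer} for $i=-1,4$. Let $H$ be the graph obtained by subdividing each
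rod at its inner sites. Its root $r$ is the apex of the first fan. The rods
other than the closing rods form a spanning tree of the linkage, so every node
$v\ne r$ has a \emph{parent rod}.

\begin{lemma}\label{l4}
\begin{itemize}
\item[i)] Two rods have no site in common, other than a common node.
\item[ii)] The distance between inner sites of different rods is never
$j\ell/3$, where $j\in\{1,2,3\}$ and $\ell$ is the length of a rod.
\item[iii)] Each vertex $s$ of $H$ has a unique shortest path to $r$, of length
$D_s\le2Y$. From a node $v\ne r$ this path starts along its parent rod. On any
rod at a node $v$ that is not the parent rod of $v$, the path from the inner
site next to $v$ goes first to $v$.
\end{itemize}
\end{lemma}
\dem
For i) and ii), multiply all coordinates by 3, so that all sites have integer
coordinates. The abscissa of a site is then $\sum\lambda_iX_i$ plus a number of
absolute value at most 45. Writing $\mathbf e_a$ for the unit vectors of
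$\mathbb Z^N$, we have $\lambda=3\mathbf e_a$ for the sites of a fan $a$, and
$\lambda=(3-i)\mathbf e_a+i\mathbf e_b$ for those of a horizontal rod between
objects $a$ and $b$. By \eqref{indep}, the abscissae of sites with different
$\lambda$ differ by at least $R-90$.

An inner or outer site of a horizontal rod is determined by its $\lambda$. The
rods of a fan lie on different straight lines through the apex. This proves i).

For ii), suppose that the tripled distance is the integer $j\ell$. If both
sites belong to the same fan, this distance is small, so $\ell\in\{13,15\}$. Up
to translation, the tripled inner sites of a fan are $(\pm5,24)$, $(\pm9,24)$,
$(\pm10,12)$ and $(\pm18,12)$. At equal heights the distances are
$4,8,10,14,18,20,28,36$, and none is a multiple of 13 or 15. At different
heights and on different rods the squared distances are
$145,313,369,505,673,873$, and none is a square.

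In all other cases the two sites have different vectors $\lambda,\lambda'$.
Their abscissae differ by an integer that is at least $R-90$, and their heights
by at most 24. Since their distance is an integer, the heights are equal.
Moreover, $\ell$ is the length of a horizontal rod, say between objects $g$ and
$h$, and \eqref{indep} yields
$$\lambda-\lambda'=\pm j(\mathbf e_g-\mathbf e_h).$$
If both sites belong to fans, this makes two fans adjacent, which is
impossible. Otherwise both lie on horizontal rods, so
$\lambda=2\mathbf e_a+\mathbf e_b$ and $\lambda'=2\mathbf e_c+\mathbf e_d$ for
different edges $ab$ and $cd$. Their difference has only two nonzero entries,
which forces $a=c$ or $b=d$. Then $g$ and $h$ have a common neighbour and the
graph of objects has a triangle, which is again impossible.

For iii), return to the original coordinates. There are at most $4N$ rods.
Hence the distance to $r$ in the spanning tree is at most $Y/100$ for a node
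that is not far, and is within $Y/50$ of $Y$ for a far node. The length of a
closing rod is within $Y/50$ of $2Y$. A path to $r$ that traverses at least two
thirds of a closing rod therefore has length greater than $2.2Y$. Every vertex
of $H$ has exactly one path to $r$ that does not do so, and its length is less
than $1.7Y$. This path follows the spanning tree, after first going to the
nearer end if it starts inside a closing rod.\fin

\demof{Proposition \ref{p3}}
\emph{1. The instance.} Let $p$ be the number of rods, and take $p$ lines with
their lengths. Put
$$k=10^5pY^2,\qquad\eta=\frac1{4k},\qquad W=21pY,\qquad
\delta=\frac{\eta}{10W\Gamma},\qquad\tau=\frac1{1000Y}.$$
Let $w_r=W$, and $w_s=1$ for the other vertices $s$ of $H$. We assign a box
$B_s$ to each vertex. For an apex or an inner site, it is the square of
diameter $\eta/w_s$ centred at the reference position. For a foot whose label
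is fixed, it is the single point where that foot has to be. For the other
nodes, it is the horizontal segment of length $\eta$ centred at the reference
position. Place demand points of weight $w_s$ at two opposite corners of $B_s$,
merging them if they coincide, and let
$$K=\sum_sw_s\big(\mathrm{diam}\,B_s+2D_s/k\big).$$
The graph $H$ has at most $4p$ vertices, so $K\le20pY/k$ and $K+\eta\le\tau$.
All the data have polynomially many bits.

Given $\xi\in V$, take the state of Lemma \ref{l3} ii), displace each new node
with the feet that it links, and place the lines on the rods. Put $x$ at the
first apex. By the choice of $\delta$, the displaced vertex $s$ lies in $B_s$
for every $s$. Sending the demand along the shortest paths of $H$ gives a cost
of at most $K$.

\smallskip
\emph{2. Every solution of cost at most $K$ follows the rods.} In such a
solution every travel time is at most $K$. The demand points of $B_r$ have
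travel time at most $K/W<1/k$, so they walk, and $x$ is within $\tau$ of
$z_r^0$. Different sites are at least $1/3$ apart. Hence the demand points of an
inner site cannot walk to $x$, and there is a station within $\tau$ of every
inner site.

A tripled distance between inner sites is the square root of an integer and is
at most $7Y$. The integers $j\ell$ of Lemma \ref{l4} ii) are also at most $7Y$.
So a distance between inner sites that differs from $j\ell/3$ differs from it
by at least $1/(42Y)>2\tau$. By Lemma \ref{l4} ii), all the inner sites within
$\tau$ of the stations of one line belong to one rod. There are $2p$ inner
sites and $p$ lines, so this defines a bijection between lines and rods, in
which each line has stations near both inner sites of its rod.

The length of the rod is then 1, 2 or 3 times that of the line. The total
lengths of rods and lines agree, so the factor is always 1 and the two stations
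are consecutive. By extrapolation, the four stations of the line are within
$5\tau$ of four consecutive sites of its rod.

The walks of a quickest route have length at most $K$, so each of them stays
near one site. By Lemma \ref{l4} i), at most one station is near an outer site,
and no quickest route uses it. Therefore a quickest route from a corner of
$B_s$ traces a sequence of edges of $H$ from $s$ to $r$, and its riding time is
their total length divided by $k$. Each edge of $H$ is served by at most one
line.

\smallskip
\emph{3. The cost of such a solution.} Let $a,a'$ be the demand points of
$B_s$. We claim that
\begin{equation}\label{pair}
d_{\mathcal L}(a,x)+d_{\mathcal L}(a',x)\ge\mathrm{diam}\,B_s+2D_s/k.
\end{equation}
Each of the two routes has riding time at least $D_s/k$. If one of them does
not trace the shortest path of $H$, it rides for at least $1/(3k)>\eta$ longer,
since all edge lengths are multiples of $1/3$. Then \eqref{pair} is strict.
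Otherwise both routes board at the same station $z_s$, where we put $z_r=x$.
Now \eqref{pair} follows from $\|a-z_s\|_1+\|a'-z_s\|_1\ge\|a-a'\|_1$. Equality
requires that $z_s\in B_s$ and that all later walks have length zero.

Summing \eqref{pair} with the weights $w_s$ gives $f\ge K$. Thus
$\varphi\ge K$, and in a solution of cost $K$ equality holds in \eqref{pair}
for every $s$. For a node $v\ne r$, the point $z_v\in B_v$ is then a station of
the line of its parent rod. Consider any node $v$ and any rod at $v$ that is not
its parent rod. By Lemma \ref{l4} iii), the demand of the inner site next to
$v$ rides the line of this rod to a station near $v$, and passes from there to
$z_v$ by a walk of length zero. So $z_v$ is a station of this line as well.

Consequently, the line of each rod $uv$ has endpoints $z_u$ and $z_v$. Since
$z_v\in B_v$ for every node, these points define a state of the system of fans.
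By Lemma \ref{l3} i), $x=z^0_r+\delta(\xi_1,\xi_2)$ for some $\xi\in V$.
Together with step 1, this shows that $\varphi(x)=K$ exactly at the points of
this form. Finally, translate the instance by $-z^0_r$, and divide all
coordinates, all lengths and $K$ by $\delta$.\fin

\demof{Theorem \ref{t2}}
The condition $\varphi(x)\le K$ is expressed by an existential formula of
polynomial size. Its variables are the endpoints of the lines, subject to the
length constraints, together with a time $T_z$ and a rank $h_z$ for each station
or demand point $z$ and for $x$. We require $T_x=0$ and
$\sum\omega_iT_{a_i}\le K$. For each station or demand point $z$ we also require
some $z'$, with $h_{z'}<h_z$, such that $T_z-T_{z'}$ is at least the time of a
walk or ride from $z$ to $z'$. Riding times are rational constants. Hence the
decision problem is in $\exists\R$ and, by the Tarski--Seidenberg theorem,
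$X^*$ is semialgebraic over $\Q$. We already know that $X^*$ is nonempty and
compact.

Conversely, let $S\subseteq\R^2$ be nonempty, compact and semialgebraic over
$\Q$. The finiteness theorem \cite[Section 2.7]{BCR} states that a closed
semialgebraic set over a real closed field is a finite union of sets defined by
finitely many nonstrict polynomial inequalities. Applying it over the real
algebraic numbers and transferring to $\R$, we can write
$$S=\bigcup_i\{x:F_{ij}(x)\ge0\mbox{ for all }j\},$$
where the $F_{ij}$ have real algebraic coefficients. Thus $x\in S$ if and only
if $\prod_i\sum_j(F_{ij}(x)-s_{ij}^2)^2=0$ for some real $s_{ij}$.

Replace each algebraic coefficient by a variable $\gamma$. This variable is
required to be a root of the minimal polynomial of the coefficient and to
satisfy $(\gamma-b)(b'-\gamma)=s^2$, where $[b,b']$ is a rational isolating
interval and $s$ is new. With further variables for products, all equations
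become integer equations of degree at most 2. Since $S$ is compact, the
auxiliary variables can be chosen uniformly bounded for $x\in S$. We may
therefore add a slack variable and an equation $g_1=0$ as in Proposition
\ref{p3}, with $r_0$ large, without changing the projection $S$. That
proposition now gives an instance with $X^*=S$, which proves i).

For ii), it is $\exists\R$-complete to decide whether integer polynomials of
degree at most 2 have a common zero in the closed unit ball \cite{Sc13}. A slack
variable turns the ball into the equation $g_1=0$ with $r_0=1$. The instance of
Proposition \ref{p3} has optimal value at most $K$ if and only if
$V\ne\emptyset$.\fin

\begin{thebibliography}{99}

\bibitem{AAM22} M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery
problem is $\exists\R$-complete. \emph{Journal of the ACM} 69 (2022),
article 4.

\bibitem{AMS20} M. Abrahamsen, T. Miltzow and N. Seiferth. Framework for
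$\exists\R$-completeness of two-dimensional packing problems. In
\emph{Proceedings of FOCS 2020}.

\bibitem{Ba88} C. Bajaj. The algebraic degree of geometric optimization
problems. \emph{Discrete \& Computational Geometry} 3 (1988), 177--191.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{CR97} E. Carrizosa and A.M. Rodr\'{\i}guez-Ch\'{\i}a. Weber problems
with alternative transportation systems. \emph{European Journal of Operational
Research} 97 (1997), 87--93.

\bibitem{CN26} H. Chen and X. Nie. When speed changes where to build: optimal
placement of an optional fast connection. arXiv:2611.27177, 2026.

\bibitem{DB11} J.M. D\'{\i}az-B\'a\~nez, M. Korman, P. P\'erez-Lantero and
I. Ventura. Locating a service facility and a rapid transit line.
arXiv:1104.0753, 2011.

\bibitem{DB12} J.M. D\'{\i}az-B\'a\~nez, M. Korman, P. P\'erez-Lantero and
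I. Ventura. Locating a single facility and a high-speed line.
arXiv:1205.1556, 2012.

\bibitem{ERCH11} I. Espejo and A.M. Rodr\'{\i}guez-Ch\'{\i}a. Simultaneous
location of a service facility and a rapid transit line. \emph{Computers \&
Operations Research} 38 (2011), 525--538.

\bibitem{Note} I. Espejo and A.M. Rodr\'{\i}guez-Ch\'{\i}a. On the simultaneous
location of a service facility and a rapid transit line. arXiv:1110.2605, 2011.

\bibitem{KM02} M. Kapovich and J.J. Millson. Universality theorems for
configuration spaces of planar linkages. \emph{Topology} 41 (2002), 1051--1107.

\bibitem{Ke76} A.B. Kempe. On a general method of describing plane curves of
the $n$th degree by linkwork. \emph{Proceedings of the London Mathematical
Society} 7 (1876), 213--216.

\bibitem{Ki99} H.C. King. Planar linkages and algebraic sets. \emph{Turkish
Journal of Mathematics} 23 (1999), 33--56.

\bibitem{Sc13} M. Schaefer. Realizability of graphs and linkages. In J. Pach
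(ed.), \emph{Thirty Essays on Geometric Graph Theory}, Springer, 2013,
461--482.

\end{thebibliography}

\end{document}
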